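\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Lt}{\mathbb{L}}
\newcommand{\Wt}{\mathbb{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\Rs}{\R^{n\times n}_{\mathrm{sym}}}
\newcommand{\sn}{\nabla^s}
\newcommand{\weak}{\rightharpoonup}
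\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

\title{Displacement Tracking in Perfect Plasticity:\\
A Short Proof of the Approximation Theorem, with Two Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet control of quasi-static perfect plasticity with an
$L^1$-type tracking objective for the displacement and strain rates. A theorem
of Meyer and Walther states that global minimizers of Yosida regularized
problems, which contain an auxiliary load and a bound on the stress, accumulate
at global minimizers of the original problem. It assumes that one minimizer is
regular and that the bound is large enough. We give a short proof under the same
regularity assumption, based on a pointwise contraction estimate. Two details of
the original statement are false, as we show by counterexamples. The explicit
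threshold for the stress bound has to be changed, and the displacements converge
strongly in $H^\beta(0,T;L^1)$ for every $\beta<1$, but in general not for
$\beta=1$. All other assertions are proved unchanged.
\end{abstract}

\section{Introduction}

The subject of this note is the displacement tracking problem
\begin{equation*}
\left\{\;
\begin{aligned}
\min\quad & \Psi(u)+\tfrac{\alpha}{2}\|u_D\|^2_{H^1(0,T;H^2(\Omega;\R^n))}\\
\text{s.t.}\quad & \Div\sigma=0,\quad \sigma=\Cb(\sn u-z),\quad
   \dot z\in\partial I_{\KK}(\sigma) &&\text{in }\Omega,\\
& u=u_D\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
& (u,\sigma)(0)=(u_0,\sigma_0),\qquad u_D(0)=u_0\ \text{ on }\Gamma_D.
\end{aligned}\right.
\end{equation*}
The state consists of the displacement $u$, the stress $\sigma$ and the plastic
strain $z$, and the control is the Dirichlet datum $u_D$. The set $\KK$ collects
the admissible stresses. The functional $\Psi$ measures how far $\dot u$ and
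$\sn\dot u$ are from given targets in $L^1$-type norms. A precise formulation
follows in Section~\ref{sec:state}.

Since $u_D$ does not determine $u$, Meyer and Walther \cite{MW2} pass to
regularized problems. They replace $\partial I_\KK$ by its Yosida approximation,
admit a penalized load as a second control, and bound a Sobolev norm of the
stress by a constant $R$. Their main result \cite[Theorem~6.3]{MW2} says that the
regularized minimizers accumulate at global minimizers of the original problem,
if one of the latter is regular and $R$ is large. Our Theorem~\ref{thm:main} is
this result, with two corrections described below. Two observations make the
proof short.
\begin{enumerate}
\item The recovery stress solves a monotone ordinary differential equation at
each point of $\Omega$. Comparing the solutions at two neighboring points gives
its $W^{1,p}$-bound. This replaces the chain rule for the projection, the Euler
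scheme, the approximation of the data and the nonlinear test functions of
\cite[Lemmas~5.2 and~5.3]{MW2}.
\item The objective bounds the plastic strain rates in $L^2(0,T;L^1)$. This gives
the yield condition in the limit at once. It also allows us to insert the
\emph{limit} stress into the test function of the flow rule, which makes the
passage to the limit linear. No energy argument, no compactness of the controls
and none of the a priori estimates of \cite{MW1} are needed for this step.
\end{enumerate}
We use no lemma of \cite{MW1,MW2,MMW} without proving it. Apart from textbook
analysis, the external input is the list of classical facts in
Section~\ref{sec:notation}.

We do not prove \cite[Theorem~6.3]{MW2} word for word, because two of its details
are false. First, the explicit lower bound on $R$ given there can be too small,
and then no accumulation point need be optimal (Example~\ref{ex:R}). We use the
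threshold \eqref{eq:Rstar}, which involves the same norms and is sharp in that
example. Second, strong convergence of the displacements in $H^1(0,T;L^1)$ is
deduced there from a Kadec property that the $L^1$-norm does not have.
Proposition~\ref{prop:counter} shows that this convergence can fail, however
large $R$ is. We prove it in $H^\beta(0,T;L^1)$ for all $\beta<1$. The
counterexamples play no role in the proof of the theorem.

Some comments on earlier work are due. The weak form of the state system and its
viscoplastic approximation go back to Suquet \cite{Suq}. The regularized problems
are those of \cite{MW2}, and so is the idea of building a recovery sequence by
freezing the displacement and absorbing the defect in the load.
Lemma~\ref{lem:conv} and its proof are a special case of
\cite[Proposition~3.5]{MMW}, which follows Brezis \cite{Bre}. The contraction
estimate is \cite[Lemme~3.1]{Bre}, and deriving spatial regularity from such an
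estimate is a familiar device for hysteresis operators, cf.\ \cite{Vis}. The
second counterexample uses a calibration to exhibit a segment of minimizers, a
phenomenon known from total variation problems with $L^1$-fidelity \cite{CE}.
Optimal control of perfect plasticity is also treated in the thesis \cite{Wal}.
Our comparison and our corrections refer only to the version of \cite{MW2} from
March 2020.

Sections~\ref{sec:notation} and~\ref{sec:state} fix the setting.
Section~\ref{sec:reverse} provides the recovery sequence, and
Section~\ref{sec:conv} contains the theorem and its proof. The counterexamples
are given in Appendix~\ref{sec:app}.

\section{Notation and Standing Assumptions}\label{sec:notation}

The following assumptions are those of \cite{MW2}, and they remain in force
throughout.

\paragraph{General notation.}
We fix $T>0$ and write $L^r(X)$, $H^1(X)$ and $C(X)$ for spaces of $X$-valued
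functions on $[0,T]$, with
$\|f\|_{H^1(X)}^2=\|f\|^2_{L^2(X)}+\|\dot f\|^2_{L^2(X)}$. For $0<\beta<1$,
$H^\beta(X)$ is the Sobolev--Slobodeckij space $W^{\beta,2}(0,T;X)$. Vectors and
matrices carry the Euclidean norm $|\cdot|$, and
$\tau^D:=\tau-\frac1n(\tr\tau)I$.

\paragraph{Domain and spaces.}
The bounded domain $\Omega\subset\R^n$, $n\ge2$, is of class $C^1$. Its boundary
$\Gamma$ is the disjoint union of $\Gamma_N$ and a closed set $\Gamma_D$ with
nonempty relative interior, and $\Omega\cup\Gamma_N$ is regular in the sense of
Gr\"oger. The spaces $\bL^q$, $\bH^k$ consist of $\R^n$-valued functions on
$\Omega$, and $\Lt^q$, $\Wt^{1,p}$ of $\Rs$-valued ones, with
$\|\tau\|^p_{\Wt^{1,p}}=\|\tau\|_{\Lt^p}^p+\sum_j\|\partial_j\tau\|^p_{\Lt^p}$.
The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $\Lt^2$. We write $\Mf$ for
the finite $\Rs$-valued measures on $\Omega$ with the total variation norm, and
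$\BD:=\{\varphi\in\bL^1:\sn\varphi\in\Mf\}$, where $\sn$ is the symmetrized
gradient. The closure in $\bH^1$ of the smooth fields vanishing near $\Gamma_D$
is $\bH^1_D$, and its dual is $\bH_D^{-1}$. We define
$\Div:\Lt^2\to\bH_D^{-1}$ by
$\langle\Div\tau,\varphi\rangle:=-(\tau,\sn\varphi)$ and put $\EE:=\ker\Div$.

\paragraph{Coefficients.}
The constant tensor $\Cb$ is symmetric and positive definite on $\Rs$. We set
$\Ab:=\Cb^{-1}$ and $|\tau|^2_\Ab:=\Ab\tau:\tau$. The smallest eigenvalue of
$\Ab$ is $\gamma$, and $\kappa:=(\|\Ab\|/\gamma)^{1/2}$.

\paragraph{Yield condition.}
Let $K\subset\Rs$ be a compact convex neighborhood of $0$ and
$\KK:=\{\tau\in\Lt^2:\tau^D\in K\text{ a.e.}\}$. If $\pi$ is the projection onto
$\{\tau\in\Rs:\tau^D\in K\}$, then the Yosida approximation of $\partial I_\KK$
acts pointwise by $g_\lambda:=(\mathrm{Id}-\pi)/\lambda$. This map is monotone
and $\lambda^{-1}$-Lipschitz, and $g_\lambda(0)=0$. For $\sigma\in\Lt^2$ and
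$\zeta=g_\lambda(\sigma)$, the characterization of the projection reads
\begin{equation}\label{eq:proj}
\sigma-\lambda\zeta\in\KK,\qquad
(\zeta,\tau-\sigma+\lambda\zeta)\le0\quad\forall\,\tau\in\KK .
\end{equation}

\paragraph{Data.}
We are given $\alpha>0$, $\theta\in(0,1)$ and finite exponents
\[
p>n,\qquad s>\max\{1,2\eta\},\qquad\text{where }\eta:=\frac{np}{np+2(p-n)}.
\]
The targets are $\mu\in L^2(\Lt^1)$ and $v\in L^2(\bL^1)$. The initial data
$u_0\in\bH^2$ and $\sigma_0\in\Wt^{1,p}\cap\EE\cap\KK$ satisfy
$\tr(\sn u_0-\Ab\sigma_0)=0$.

\paragraph{Classical facts.}
\begin{enumerate}
\item[(F1)] Korn's inequality \cite[Chap.~I]{Tem}: if $\varphi\in\bL^1$ and
$\sn\varphi\in\Lt^2$, then $\varphi\in\bH^1$ and
$\|\varphi\|_{\bH^1}\le C(\|\varphi\|_{\bL^1}+\|\sn\varphi\|)$. On $\bH^1_D$ the
$\bL^1$-term may be omitted.
\item[(F2)] $\BD$ embeds continuously in $\bL^{n/(n-1)}$, and compactly in
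$\bL^q$ for $1\le q<\frac{n}{n-1}$ \cite[Chap.~II]{Tem}.
\item[(F3)] The space $L^2_w(\Mf)$ of weak-$*$ measurable functions with square
integrable norm is the dual of the separable space $L^2(C_0(\Omega;\Rs))$
\cite[Theorem~8.20.3]{Edw}.
\item[(F4)] The reflexive space $\Sc:=H^1(\Lt^2)\cap L^s(\Wt^{1,p})$ embeds
compactly in $L^2(C(\bar\Omega;\Rs))$.
\end{enumerate}
To see (F4), let $\tau_k\weak0$ in $\Sc$. The Aubin--Lions lemma
\cite[Corollary~4]{Sim} and the bound in $L^\infty(\Lt^2)$ give $\tau_k\to0$ in
$L^r(\Lt^2)$ for all $r<\infty$. Since $s>2\eta$, the Gagliardo--Nirenberg
inequality $\|\tau\|_{\Lt^\infty}\le C\|\tau\|^\eta_{\Wt^{1,p}}\|\tau\|^{1-\eta}$
and H\"older's inequality yield, for large $r<\infty$,
\[
\|\tau_k\|_{L^2(\Lt^\infty)}
\le C\|\tau_k\|^\eta_{L^s(\Wt^{1,p})}\|\tau_k\|^{1-\eta}_{L^r(\Lt^2)}\to0 .
\]

\section{State Equation}\label{sec:state}

The spaces of test stresses and of displacements are
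\[
\Sigma:=\{\tau\in\Lt^2:\Div\tau\in\bL^n,\ \tau^D\in\Lt^\infty\},\qquad
\UU:=\{u\in H^1(\bL^{n/(n-1)}):\sn\dot u\in L^2_w(\Mf)\}.
\]
Weak convergence in $\UU$ means weak convergence in $H^1(\bL^{n/(n-1)})$ together
with weak-$*$ convergence of the strain rates in $L^2_w(\Mf)$. For
$\tau\in\Sigma$ and a.a.\ $t$ we put
\[
\FF(u,\sigma,u_D;\tau):=(\Ab\dot\sigma-\sn\dot u_D,\tau)
+\int_\Omega(\dot u-\dot u_D)\cdot\Div\tau\dd x .
\]
This expression is linear in $(u,\sigma,u_D)$. By the definition of $\Div$,
\begin{equation}\label{eq:green}
\FF(u,\sigma,u_D;\tau)=-(\sn\dot u-\Ab\dot\sigma,\tau)
\qquad\text{whenever }\dot u-\dot u_D\in\bH^1_D .
\end{equation}

\begin{definition}[Weak solution]
A pair $(u,\sigma)\in\UU\times H^1(\Lt^2)$ is a \emph{weak solution} for
$u_D\in H^1(\bH^1)$ if $(u,\sigma)(0)=(u_0,\sigma_0)$ and, for a.a.\ $t$,
\begin{equation}\label{eq:weak}
\sigma\in\EE\cap\KK,\qquad
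\FF(u,\sigma,u_D;\tau-\sigma)\ge0\quad\forall\,\tau\in\Sigma\cap\KK .
\end{equation}
\end{definition}

The optimization problem is
\begin{equation}\tag{P}\label{eq:P}
\left\{\;
\begin{aligned}
\min\quad & J(u,u_D):=\Psi(u)+\tfrac\alpha2\|u_D\|^2_{H^1(\bH^2)}\\
\text{s.t.}\quad & u_D\in H^1(\bH^2),\quad u_D(0)-u_0\in\bH^1_D,\quad
(u,\sigma)\text{ is a weak solution for }u_D,
\end{aligned}\right.
\end{equation}
where
\[
\Psi(u):=\int_0^T\|\sn\dot u-\mu\|_\Mf^2+\|\dot u-v\|^2_{\bL^1}\dd t .
\]
By (F3) and convexity, $\Psi$ is lower semicontinuous under weak convergence in
$\UU$.

\begin{definition}[Regular points]
A feasible point $(u,\sigma,u_D)$ of \eqref{eq:P} is \emph{regular} if
\[
\sn\dot u\in L^2(\Lt^2)\cap L^1(\Wt^{1,p})\qquad\text{and}\qquad
u(t)-u_D(t)\in\bH^1_D\quad\forall\,t\in(0,T).
\]
For such a point we set
\begin{equation}\label{eq:Rstar}
R_*(u,u_D):=\gamma^{-1}\|u_D\|_{H^1(\bH^1)}
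+T^{1/s}\Big(\kappa\|\sigma_0\|_{\Wt^{1,p}}
+\gamma^{-1}\|\sn\dot u\|_{L^1(\Wt^{1,p})}\Big).
\end{equation}
\end{definition}

\begin{lemma}[Strong flow rule]\label{lem:strong}
Let $(u,\sigma,u_D)$ be regular and $\zeta:=\sn\dot u-\Ab\dot\sigma$. Then
$u\in H^1(\bH^1)$ and, for a.a.\ $t$,
\begin{equation}\label{eq:strong}
(\zeta,\tau-\sigma)\le0\quad\forall\,\tau\in\KK,\qquad
\gamma\|\dot\sigma\|\le\|\sn\dot u_D\| .
\end{equation}
\end{lemma}

\begin{proof}
By (F1), $u\in H^1(\bH^1)$, and hence $\dot u-\dot u_D\in\bH^1_D$. So
\eqref{eq:green} and \eqref{eq:weak} give the first inequality for
$\tau\in\Sigma\cap\KK$. These $\tau$ are dense in $\KK$: as $K$ is closed and
convex and contains $0$, one stays in $\KK$ when cutting off outside a compact
subset of $\Omega$ and mollifying.

In particular, $t'\mapsto(\zeta(t),\sigma(t'))$ is maximal at $t'=t$, so that
$(\zeta,\dot\sigma)=0$ a.e. Since $\dot\sigma\in\EE$, we get
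$(\Ab\dot\sigma,\dot\sigma)=(\sn\dot u,\dot\sigma)=(\sn\dot u_D,\dot\sigma)$,
which implies the second inequality.
\end{proof}

\section{Yosida Regularization and Reverse Approximation}\label{sec:reverse}

Fix $R>0$. With the plastic strain $z=\sn u-\Ab\sigma$ eliminated, the
regularized problems of \cite{MW2} read
\begin{equation}\tag{P$_\lambda$}\label{eq:Pl}
\left\{\;
\begin{aligned}
\min\quad & J(u,u_D)+Q_\lambda(\ell),\qquad
Q_\lambda(\ell):=\lambda^{-\theta}\|\ell\|^2_{L^2(\bH_D^{-1})}
+\|\dot\ell\|^2_{L^2(\bH_D^{-1})},\\
\text{s.t.}\quad & (u,\sigma,u_D,\ell)\in
H^1(\bH^1)\times\Sc\times H^1(\bH^2)\times H^1(\bH_D^{-1}),\\
& -\Div\sigma=\ell,\quad \Ab\dot\sigma+g_\lambda(\sigma)=\sn\dot u,\quad
u-u_D\in\bH^1_D,\\
& (u,\sigma,\ell)(0)=(u_0,\sigma_0,0),\quad u_D(0)-u_0\in\bH^1_D,\\
& \|\dot\sigma\|_{L^2(\Lt^2)}+\|\sigma\|_{L^s(\Wt^{1,p})}\le R .
\end{aligned}\right.
\end{equation}
For the next two lemmas, let $(u,\sigma,u_D)$ be a regular point of \eqref{eq:P}
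and $w:=\sn\dot u$. Because $g_\lambda$ is Lipschitz continuous, the equation
\begin{equation}\label{eq:ode}
\Ab\dot\sigma_\lambda+g_\lambda(\sigma_\lambda)=w,\qquad\sigma_\lambda(0)=\sigma_0,
\end{equation}
has a unique solution $\sigma_\lambda\in H^1(\Lt^2)$.

\begin{lemma}[Spatial regularity]\label{lem:w1p}
$\|\sigma_\lambda\|_{L^\infty(\Wt^{1,p})}\le
\kappa\|\sigma_0\|_{\Wt^{1,p}}+\gamma^{-1}\|w\|_{L^1(\Wt^{1,p})}$.
\end{lemma}

\begin{proof}
Let $d$ be the difference of two $\Rs$-valued solutions of
$\Ab\dot y+g_\lambda(y)=f$ with right-hand sides $f_1$ and $f_2$. Monotonicity of
$g_\lambda$ gives
$\frac12\frac{\mathrm d}{\mathrm dt}|d|_\Ab^2\le(f_1-f_2):d
\le\gamma^{-1/2}|f_1-f_2|\,|d|_\Ab$, and therefore
\begin{equation}\label{eq:contr}
|d(t)|\le\kappa|d(0)|+\gamma^{-1}\int_0^T|f_1-f_2|\dd t' .
\end{equation}
By Fubini's theorem, $\sigma_\lambda(\cdot,x)$ is such a solution for a.a.\ $x$,
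with $f=w(\cdot,x)$. We compare it with the zero solution and with
$\sigma_\lambda(\cdot,x+\varepsilon e_j)$, $j=1,\dots,n$.

Let $\Omega'\Subset\Omega$ and $0<\varepsilon<\operatorname{dist}(\Omega',\Gamma)$.
Denote by $D_\varepsilon\tau$ the tuple formed by $\tau$ and its $n$ difference
quotients of step $\varepsilon$, normed in the $\ell^p$-sum of the spaces
$L^p(\Omega')$. Then \eqref{eq:contr} and Minkowski's inequality give
\[
\|D_\varepsilon\sigma_\lambda(t)\|_p
\le\kappa\|D_\varepsilon\sigma_0\|_p+\gamma^{-1}\int_0^T\|D_\varepsilon w\|_p\dd t'
\le\kappa\|\sigma_0\|_{\Wt^{1,p}}+\gamma^{-1}\|w\|_{L^1(\Wt^{1,p})} .
\]
Letting $\varepsilon\searrow0$ and $\Omega'\nearrow\Omega$, we obtain this bound
for $\|\sigma_\lambda(t)\|_{\Wt^{1,p}}$ and every $t$. Being bounded in
$\Wt^{1,p}$ and continuous in $\Lt^2$, the function $\sigma_\lambda$ is weakly
continuous, and so measurable, with values in $\Wt^{1,p}$.
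\end{proof}

\begin{lemma}[Convergence of the stress]\label{lem:conv}
With $\zeta$ as in Lemma~\ref{lem:strong}, we have
$\gamma\|\sigma_\lambda-\sigma\|^2_{C(\Lt^2)}\le\lambda\|\zeta\|^2_{L^2(\Lt^2)}$.
Moreover, $\dot\sigma_\lambda\to\dot\sigma$ in $L^2(\Lt^2)$ as $\lambda\searrow0$.
\end{lemma}

\begin{proof}
Put $e:=\sigma_\lambda-\sigma$ and $\zeta_\lambda:=g_\lambda(\sigma_\lambda)$, so
that $\Ab\dot e=\zeta-\zeta_\lambda$. Test \eqref{eq:strong} with
$\sigma_\lambda-\lambda\zeta_\lambda$, test \eqref{eq:proj} with $\sigma$, and
add. This gives
\[
(\Ab\dot e,e)\le\lambda(\zeta-\zeta_\lambda,\zeta_\lambda)
\le\tfrac\lambda2\big(\|\zeta\|^2-\|\zeta_\lambda\|^2\big).
\]
Integration yields the stated estimate and
$\|\zeta_\lambda\|_{L^2(\Lt^2)}\le\|\zeta\|_{L^2(\Lt^2)}$. Thus $e\weak0$ in
$H^1(\Lt^2)$, and so $\zeta_\lambda\weak\zeta$ in $L^2(\Lt^2)$. By the norm
inequality, the latter convergence is strong.
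\end{proof}

\begin{proposition}[Recovery sequence]\label{prop:rec}
Let $(u,\sigma,u_D)$ be regular and $R\ge R_*(u,u_D)$. Set
$\ell_\lambda:=-\Div\sigma_\lambda$. Then $(u,\sigma_\lambda,u_D,\ell_\lambda)$
is feasible for \eqref{eq:Pl} for all small $\lambda$, and
$Q_\lambda(\ell_\lambda)\to0$.
\end{proposition}

\begin{proof}
As $\ell_\lambda=-\Div(\sigma_\lambda-\sigma)$, Lemma~\ref{lem:conv} shows
$Q_\lambda(\ell_\lambda)\le C\lambda^{1-\theta}
+\|\dot\sigma_\lambda-\dot\sigma\|^2_{L^2(\Lt^2)}\to0$. All constraints except
the last hold by construction. In view of Lemma~\ref{lem:w1p} and
\eqref{eq:Rstar}, the last one holds as soon as
$\gamma\|\dot\sigma_\lambda\|_{L^2(\Lt^2)}\le\|u_D\|_{H^1(\bH^1)}$. If
$u_D\neq0$, this is true for small $\lambda$, because
\[
\gamma\|\dot\sigma_\lambda\|_{L^2(\Lt^2)}\to\gamma\|\dot\sigma\|_{L^2(\Lt^2)}
\le\|\sn\dot u_D\|_{L^2(\Lt^2)}<\|u_D\|_{H^1(\bH^1)} .
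\]
If $u_D=0$, then $\dot\sigma=0$ and $(\zeta,\sigma)=(\sn\dot u,\sigma)=0$. So
\eqref{eq:strong} gives $(\zeta,\tau)\le0$ for all $\tau\in\KK$, which forces
$\zeta=0$. Lemma~\ref{lem:conv} then shows $\dot\sigma_\lambda=\dot\sigma=0$.
\end{proof}

\section{Convergence of Minimizers}\label{sec:conv}

\begin{theorem}[Approximation of global minimizers]\label{thm:main}
Suppose that \eqref{eq:P} has a regular global minimizer
$(\bar u,\bar\sigma,\bar u_D)$ and that $R\ge R_*(\bar u,\bar u_D)$. Let
$(\bar u_\lambda,\bar\sigma_\lambda,\bar u_{D,\lambda},\bar\ell_\lambda)$ be
global minimizers of \eqref{eq:Pl} for a sequence $\lambda\searrow0$.

Then $(\bar u_\lambda,\bar\sigma_\lambda,\bar u_{D,\lambda})$ has a weak
accumulation point in $\UU\times\Sc\times H^1(\bH^2)$, and each such point
$(\tilde u,\tilde\sigma,\tilde u_D)$ is a global minimizer of \eqref{eq:P}. Along
any subsequence converging weakly to it, the optimal values converge and
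\begin{gather}
\bar u_{D,\lambda}\to\tilde u_D\ \text{ in }H^1(\bH^2),\quad
\bar\sigma_\lambda\to\tilde\sigma\ \text{ in }L^2(C(\bar\Omega;\Rs)),\quad
\bar\ell_\lambda\to0\ \text{ in }H^1(\bH_D^{-1}),\label{eq:c1}\\
\bar u_\lambda\to\tilde u\ \text{ in }C(\bL^q)\cap H^\beta(\bL^q)
\quad\text{for all }1\le q<\tfrac n{n-1},\ 0<\beta<1 .\label{eq:c2}
\end{gather}
\end{theorem}

\begin{proof}
\emph{Step 1. Upper bound and compactness.}
Comparison with the recovery sequence of Proposition~\ref{prop:rec} gives
\begin{equation}\label{eq:upper}
\limsup_{\lambda\searrow0}\,
\big[J(\bar u_\lambda,\bar u_{D,\lambda})+Q_\lambda(\bar\ell_\lambda)\big]
\le J(\bar u,\bar u_D).
\end{equation}
Hence $\bar u_{D,\lambda}$ is bounded in $H^1(\bH^2)$, $\dot{\bar u}_\lambda$ is
bounded in $L^2(\BD)$, and $\bar\ell_\lambda\to0$ in $L^2(\bH_D^{-1})$. The
stresses are bounded in $\Sc$ by the last constraint. By (F2), (F3) and
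reflexivity, a subsequence converges weakly in $\UU\times\Sc\times H^1(\bH^2)$.
Here the weak-$*$ limit of the strain rates is the strain rate of the limit,
since both converge as distributions.

\emph{Step 2. Feasibility of the limit.}
Consider any subsequence with a weak limit $(\tilde u,\tilde\sigma,\tilde u_D)$.
The conditions at $t=0$ are preserved, and $\bar\ell_\lambda\to0$ gives
$\tilde\sigma(t)\in\EE$. By (F4), $\bar\sigma_\lambda\to\tilde\sigma$ in
$L^2(C(\bar\Omega;\Rs))$. By Step~1,
\[
\bar\zeta_\lambda:=g_\lambda(\bar\sigma_\lambda)
=\sn\dot{\bar u}_\lambda-\Ab\dot{\bar\sigma}_\lambda
\quad\text{is bounded in }L^2(\Lt^1).
\]
So the $\KK$-valued functions $\bar\sigma_\lambda-\lambda\bar\zeta_\lambda$ tend
to $\tilde\sigma$ in $L^2(\Lt^1)$, and $\tilde\sigma(t)\in\KK$ follows.

Now let $\tau\in\Sigma\cap\KK$, and let $I\subset(0,T)$ be an interval. We have
$(\bar\zeta_\lambda,\tau-\bar\sigma_\lambda)\le0$ by \eqref{eq:proj}. Therefore
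\eqref{eq:green} gives
\[
\int_I\FF(\bar u_\lambda,\bar\sigma_\lambda,\bar u_{D,\lambda};\tau-\tilde\sigma)\dd t
=-\int_I(\bar\zeta_\lambda,\tau-\tilde\sigma)\dd t
\ge-\|\bar\zeta_\lambda\|_{L^2(\Lt^1)}
\|\bar\sigma_\lambda-\tilde\sigma\|_{L^2(\Lt^\infty)}\to0 .
\]
The left-hand side is a fixed bounded linear functional of
$(\bar u_\lambda,\bar\sigma_\lambda,\bar u_{D,\lambda})\in
H^1(\bL^{n/(n-1)})\times\Sc\times H^1(\bH^2)$, so it passes to the weak limit.
As $I$ is arbitrary,
$\FF(\tilde u,\tilde\sigma,\tilde u_D;\tau-\tilde\sigma)\ge0$ for a.a.\ $t$. The
null set can be chosen independently of $\tau$, because $\FF$ is continuous in
$(\tau,\Div\tau)$, which ranges in the separable space $\Lt^2\times\bL^n$. Thus
the limit is feasible for \eqref{eq:P}.

\emph{Step 3. Optimality and strong convergence.}
Feasibility, lower semicontinuity and \eqref{eq:upper} yield
\[
J(\bar u,\bar u_D)\le J(\tilde u,\tilde u_D)
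\le\liminf_{\lambda\searrow0}J(\bar u_\lambda,\bar u_{D,\lambda})
\le\limsup_{\lambda\searrow0}
\big[J(\bar u_\lambda,\bar u_{D,\lambda})+Q_\lambda(\bar\ell_\lambda)\big]
\le J(\bar u,\bar u_D).
\]
Hence the limit is optimal, the optimal values converge, and
$Q_\lambda(\bar\ell_\lambda)\to0$. Both summands of $J$ are lower semicontinuous,
so each of them converges. In particular the Hilbert space norms
$\|\bar u_{D,\lambda}\|_{H^1(\bH^2)}$ converge, which completes the proof of
\eqref{eq:c1}.

Finally, Step~1 bounds $\bar u_\lambda$ in $C^{0,1/2}([0,T];\BD)$. By (F2) and
the Arzel\`a--Ascoli theorem, $\bar u_\lambda\to\tilde u$ in $C(\bL^q)$. The
interpolation inequality
$\|f\|_{H^\beta(\bL^q)}\le C\|f\|^{1-\beta}_{L^2(\bL^q)}\|f\|^\beta_{H^1(\bL^q)}$
gives the rest of \eqref{eq:c2}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
In \cite[Theorem~6.3]{MW2}, the condition on $R$ is
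\begin{equation}\label{eq:Rold}
R\ge\gamma^{-1}\|\bar u_D\|_{H^1(\bH^1)}+p\,\|\Ab\|^{p/2-1}
\Big(\|\sn\dot{\bar u}\|_{L^1(\Wt^{1,p})}+\|\sigma_0\|^p_{\Wt^{1,p}}\Big),
\end{equation}
in addition to $R\ge\|\sigma_0\|_{\Wt^{1,p}}$, and convergence of the
displacements in $H^1(\bL^1)$ is asserted instead of \eqref{eq:c2}. These are the
only points where Theorem~\ref{thm:main} claims less, and the appendix shows that
both have to be changed. For some data \eqref{eq:Rold} does imply
$R\ge R_*(\bar u,\bar u_D)$, for instance if $\Ab=\mathrm{Id}$, $T\le1$, and
$\|\sigma_0\|_{\Wt^{1,p}}\notin(0,1)$.
\end{remark}

\appendix
\section{Counterexamples}\label{sec:app}

We first note that \eqref{eq:Pl} has a global minimizer whenever it has a
feasible point. Along a minimizing sequence, $\sigma$, $u_D$ and $\ell$ are
bounded in their spaces, and the flow rule and (F1) bound $u$ in $H^1(\bH^1)$.
By (F4), the only nonlinear term $g_\lambda(\sigma)$ converges along a weakly
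convergent subsequence. So the direct method applies.

\begin{example}[The threshold \eqref{eq:Rold} is too small]\label{ex:R}
Let $\Omega$ be a ball of volume one, $\Gamma_D=\Gamma$, $\Ab=\mathrm{Id}$ and
$T>p^s$. Let $K$ be the closed unit ball, let $u_0$, $\mu$, $v$ vanish, and let
$\sigma_0$ be a constant trace-free matrix with $|\sigma_0|=1$. The triple
$(0,\sigma_0,0)$ is regular with $J=0$. By Lemma~\ref{lem:strong} it is the only
minimizer of \eqref{eq:P}. Condition \eqref{eq:Rold} reads $R\ge p$, while
$R_*=T^{1/s}>p>2$.

Take any $R\in[2,R_*)$, for example $R=p$. The choice
$\sigma=\max\{1-t,0\}\sigma_0$, $u=u_D=(\sigma-\sigma_0)x$, $\ell=0$ is feasible
for every \eqref{eq:Pl}, so minimizers exist. Each of their weak accumulation
points satisfies
$\|\tilde\sigma\|_{L^s(\Wt^{1,p})}\le R<T^{1/s}=\|\sigma_0\|_{L^s(\Wt^{1,p})}$.
None of them is therefore a minimizer of \eqref{eq:P}.
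\end{example}

In the second example, $\Psi$ is constant along a segment of admissible
velocities at most times. On sparse sets of times it prescribes an oscillating
position on that segment. Viscosity makes the regularized minimizers follow this
prescription at the other times as well.

\begin{proposition}[The rates need not converge strongly]\label{prop:counter}
Let $n=3$ and $T=1$. There are data satisfying the standing assumptions, a number
$R_0$ and a sequence $\lambda_k\to0$ such that the following holds for every
$R\ge R_0$. The hypotheses of Theorem~\ref{thm:main} are met, and each problem
$(\mathrm P_{\lambda_k})$ has global minimizers. However these are chosen, their
displacements $u_k$ have no subsequence converging strongly in $H^1(\bL^1)$.
\end{proposition}

\begin{proof}
We use cylindrical coordinates $(r,\vartheta,x_3)$. Let $\Omega$ consist of the
points at distance less than one from the segment $\{r=0,\ |x_3|\le3\}$, and let
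$\Gamma_D:=\Gamma\cap\{|x_3|\ge3\}$. Put
\begin{gather*}
\sigma_0:=3e_3\otimes e_3,\qquad E:=\sigma_0^D=\operatorname{diag}(-1,-1,2),
\qquad u_0:=-Ex,\\
K:=\operatorname{conv}\big(\{E\}\cup\{|\tau|\le1\}\big),\qquad
\Ab\tau:=\tau^D+\tau_{11}\,e_1\otimes e_1 .
\end{gather*}
Then $\Ab$ is symmetric and positive definite, $\sigma_0\nu=0$ on $\Gamma_N$, and
$\tr\sn u_0=\tr\Ab\sigma_0=0$. So the standing assumptions hold, with any
admissible $\alpha,\theta,p,s$. The targets will be chosen in Step~3.

\emph{Step 1. A flat direction of the tracking term.}
For $0\le r\le1$ define
\[
m(r):=\min\{r,\,r^{-2}-r\},\qquad \hat m:=\sqrt{1-m^2},\qquad
\omega(r):=\int_0^r m/\hat m\dd r' .
\]
Then $0\le m<\frac45$, $0\le\omega<\frac43$, $m(1)=0$, and $(r^2m)'=\pm3r^2$ a.e.
Let $Z:=\{r<1,\ |x_3|<2\}$. Define $N:=me_r+\hat me_3$ in $Z$,
$N:=(3-|x_3|)\hat me_3$ in $\{r<1,\ 2\le|x_3|<3\}$, and $N:=0$ in the rest of
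$\R^3$. The tensor $S:=N\otimes e_\vartheta+e_\vartheta\otimes N$ is bounded, and
its normal components do not jump. Its distributional divergence in $\R^3$ is
therefore the function
\[
f=\big(r^{-2}\partial_r(r^2N_r)+\partial_3N_3\big)e_\vartheta .
\]
We have $|S|\le\sqrt2$ and $|f|\le3$, with equality a.e.\ in $Z$. For
$\varphi\in\BD$ set
\[
\Phi(\varphi):=\|\sn\varphi+1_ZS\|_\Mf^2+\|\varphi+1_Zf\|^2_{\bL^1}.
\]
Mollifying $\varrho S(\cdot/\varrho)$ with $\varrho\nearrow1$ produces
$S_j\in C_c^\infty(\Omega;\Rs)$ with $|S_j|\le\sqrt2$, $|\Div S_j|\le3$, and
$(S_j,\Div S_j)\to(S,f)$ in $L^1$. By the definition of $\sn\varphi$ and the
Cauchy--Schwarz inequality,
\[
\int_Z S_j:S+\Div S_j\cdot f\dd x
=\int_\Omega S_j:\mathrm d(\sn\varphi+1_ZS)
+\int_\Omega\Div S_j\cdot(\varphi+1_Zf)\dd x\le\sqrt{11\,\Phi(\varphi)} .
\]
The left-hand side tends to $11|Z|$, so $\Phi\ge11|Z|^2$ on $\BD$.

Now take $0\ne G\in C_c^\infty(0,1)$ and $\phi:=G(x_3+\omega(r))\,re_\vartheta$.
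This field lies in $W^{2,\infty}(\Omega;\R^3)$ and vanishes in $\Omega\setminus Z$.
Since $re_\vartheta$ is a rigid motion and $\nabla(x_3+\omega)=N/\hat m$ in $Z$,
\[
\phi=\chi_1f,\quad \sn\phi=\chi_2S,\qquad\text{where }
\chi_1:=\frac{(r^2m)'}{9r}\,G(x_3+\omega),\quad
\chi_2:=\frac{r}{2\hat m}\,G'(x_3+\omega).
\]
Integrating first in $x_3$ and using $m(1)=0$, we find
$\int_Z\chi_1=\int_Z\chi_2=0$. We scale $G$ so that $|\chi_1|,|\chi_2|\le1$. For
$|a|\le1$ it follows that
\begin{equation}\label{eq:flat}
\Phi(a\phi)=2\Big(\int_Z(1+a\chi_2)\Big)^2+9\Big(\int_Z(1+a\chi_1)\Big)^2
=11|Z|^2=\min_{\BD}\Phi .
\end{equation}

\emph{Step 2. A family of regular points.}
Let $c(t):=\cosh(1-t)/\cosh1$ and $h:=-\dot c$, so that $h>0$ on $[0,1)$. Let $b$
be the element of least $\bH^2$-norm in $\bH^2\cap(u_0+\bH^1_D)$, and put
$\bar u_D:=cb$. Since $\ddot c=c$ and $\dot c(1)=0$, integration by parts in time
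gives
\begin{equation}\label{eq:pyth}
\|u_D\|^2_{H^1(\bH^2)}=\|\bar u_D\|^2_{H^1(\bH^2)}+\|u_D-\bar u_D\|^2_{H^1(\bH^2)}
\qquad\text{if }u_D(0)-u_0\in\bH^1_D .
\end{equation}
For measurable $a:(0,1)\to[-1,1]$ define
\[
u^a(t):=c(t)u_0+\phi\int_0^tha\dd t',\qquad\text{so that }
\dot u^a=h\,(Ex+a\phi),\quad u^a-\bar u_D\in\bH^1_D .
\]
The matrix $\xi:=E+a\chi_2S$ is trace-free with $\xi:E=6\ge|\xi|$. Hence
$\xi:(\tau-\sigma_0)=\xi:(\tau^D-E)\le0$ whenever $\tau^D\in K$. As
$\sn\dot u^a=h\xi$, \eqref{eq:green} shows that $(u^a,\sigma_0,\bar u_D)$ is a
regular point of \eqref{eq:P}. Moreover, $R_0:=\sup_aR_*(u^a,\bar u_D)<\infty$.

\emph{Step 3. Choice of the targets.}
Let $\delta_k:=2^{-2^k}$, so that $\sum_{k\ge1}\delta_k<\frac12$ and
$\sum_{j>k}\delta_j\le2\delta_k^2$. We construct numbers $\lambda_k$ and disjoint
sets $M_k\subset(0,1)$, each a finite union of intervals, by induction on
$k\ge1$. Put $B_k:=(0,1)\setminus\bigcup_{j<k}M_j$ and
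\[
a_k(t):=\sin(jt)\ \text{ on }M_j\ (j<k),\qquad a_k(t):=\sin(kt)\ \text{ on }B_k .
\]
The constraints of \eqref{eq:Pl} do not involve the targets. By
Proposition~\ref{prop:rec} we can thus choose $\lambda_k\le1/k$ such that
$(\mathrm P_{\lambda_k})$, with $R=R_0$, has a feasible point with displacement
$u^{a_k}$, control $\bar u_D$ and $Q_{\lambda_k}\le\delta_k^2$. Next, divide
$B_k$ into finitely many intervals of length at most $\lambda_k^3$. From each of
them select a subinterval of relative length $\delta_k$, and let $M_k$ be their
union.

The remaining set $M_0:=\bigcap_kB_k$ has measure greater than $\frac12$. Let
$\bar a(t):=\sin(kt)$ on $M_k$ for $k\ge0$, let $\bar u:=u^{\bar a}$, and define
\[
\mu:=\sn\dot{\bar u}-h\,1_{M_0}1_ZS,\qquad v:=\dot{\bar u}-h\,1_{M_0}1_Zf .
\]
For $t\in M_0$ the integrand of $\Psi(u)$ equals $h^2\Phi(\dot u/h-Ex)$. So
\eqref{eq:flat} and \eqref{eq:pyth} show that all feasible points of \eqref{eq:P}
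and of \eqref{eq:Pl} satisfy
\begin{equation}\label{eq:excess}
J(u,u_D)-J(\bar u,\bar u_D)\ge
\int_{(0,1)\setminus M_0}\|\dot u-\dot{\bar u}\|^2_{\bL^1}\dd t
+\tfrac\alpha2\|u_D-\bar u_D\|^2_{H^1(\bH^2)} .
\end{equation}
In particular $(\bar u,\sigma_0,\bar u_D)$ is a regular global minimizer of
\eqref{eq:P}. Because $a_k=\bar a$ on $M_1\cup\dots\cup M_k$, \eqref{eq:flat}
also gives
$J(u^{a_k},\bar u_D)-J(\bar u,\bar u_D)\le C\sum_{j>k}|M_j|\le C\delta_k^2$.

\emph{Step 4. The minimizers oscillate.}
Fix $R\ge R_0$, and let $(u_k,\sigma_k,u_{D,k},\ell_k)$ minimize
$(\mathrm P_{\lambda_k})$. Below, $C$ does not depend on $k$. Put
$V_k(t):=h(t)(Ex+\sin(kt)\phi)$. Comparison with the feasible point from Step~3
and \eqref{eq:excess} give
\begin{equation}\label{eq:small}
\int_{M_k}\|\dot u_k-V_k\|^2_{\bL^1}\dd t+\|u_{D,k}-\bar u_D\|^2_{H^1(\bH^2)}
+\|\dot\ell_k\|^2_{L^2(\bH_D^{-1})}\le C\delta_k^2 .
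\end{equation}
Let $y_k(t)\in\dot{\bar u}_D(t)+\bH^1_D$ solve the linear elasticity problem
$\Div\Cb\big(\sn y_k-g_{\lambda_k}(\sigma_k)\big)=0$ in $\bH_D^{-1}$. By the state
equation, $-\Div\Cb\sn(\dot u_k-y_k)=\dot\ell_k$, with Dirichlet datum
$\dot u_{D,k}-\dot{\bar u}_D$. The Lax--Milgram estimate, \eqref{eq:small} and
$\|\dot\sigma_k\|_{L^2(\Lt^2)}\le R$ therefore imply
\begin{equation}\label{eq:y}
\|\dot u_k-y_k\|_{L^2(\bH^1)}\le C\delta_k,\qquad
\|\dot y_k\|_{L^2(\bH^1)}\le C/\lambda_k .
\end{equation}
Consider $d_k(t):=\|y_k(t)-V_k(t)\|_{\bL^1}$. From \eqref{eq:small} and
\eqref{eq:y} we get $\int_{M_k}d_k^2\le C\delta_k^2$. Since $k\le1/\lambda_k$, we
also get $|d_k(t)-d_k(t')|\le C\lambda_k^{-1}|t-t'|^{1/2}$. So $d_k$ varies by at
most $C\lambda_k^{1/2}$ on each interval of the division of $B_k$. As $M_k$ fills
the fraction $\delta_k$ of each such interval,
\[
\int_{M_0}d_k^2\dd t\le\int_{B_k}d_k^2\dd t
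\le\frac2{\delta_k}\int_{M_k}d_k^2\dd t+C\lambda_k\le C(\delta_k+\lambda_k)\to0 .
\]
Together with \eqref{eq:y}, this shows $\dot u_k-V_k\to0$ in $L^2(M_0;\bL^1)$. By
the Riemann--Lebesgue lemma, $V_k\weak hEx$ in that space, whereas
\[
\|V_k-hEx\|^2_{L^2(M_0;\bL^1)}\to\tfrac12\|\phi\|^2_{\bL^1}\int_{M_0}h^2\dd t>0 .
\]
Hence no subsequence of $\dot u_k$ converges strongly in $L^2(\bL^1)$.
\end{proof}

\end{document}
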